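\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bt}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Different Potentials with the Same\\ Smallest-Eigenvalue Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the distribution of the smallest eigenvalue of a $\bt$-ensemble, known exactly for one matrix size $N$, determines the confining potential. For every $\bt\ge4$ and $N\ge3$, and so for symplectic ensembles, it need not. There is an analytic periodic function $\phi$, depending on $\bt$ and $N$, such that the modulated Laguerre potential $x+\phi(x)$ belongs to a one-parameter family of potentials with identical smallest-eigenvalue distributions. When $\bt$ exceeds an absolute constant, the Laguerre and Gaussian potentials themselves belong to such families for every $N\ge3$. For $\bt=1$ and $2$, by contrast, these potentials and all convex ones are determined. The joint distribution of the two smallest eigenvalues determines the potential for all $\bt>0$ and $N\ge2$.
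\end{abstract}

\section{Introduction}

Chen and Manning \cite{CM} used Dyson's continuum approximation to compute two distribution functions of the Laguerre ensemble, that of the smallest eigenvalue and the joint one of the two smallest. Much is known about this direct problem, including exact formul\ae\ \cite{Ed,FH,TW} and rigorous large-gap asymptotics for all $\bt$ \cite{RRZ,LZ}. Here we go in the opposite direction and ask whether either distribution determines the potential.

One might expect the first to be enough. For independent points the gap probability is the $N$th power of the tail of the weight, and for interacting points the recovery of the potential from the one-point density is classical \cite{CCL}. The following picture suggests what can go wrong. Suppose that the charges form a rigid crystal, with three of them at $s$, $s+1$ and $s+3$. Lowering the potential by $f$ changes the energy of this configuration by $-f(s)-f(s+1)-f(s+3)$. The change vanishes for every $s$ if $f(s)=\Re\zeta^s$ and $1+\zeta+\zeta^3=0$. One root is $\zeta\approx-0.68$, so there is an invisible perturbation which decays at infinity. Thermal fluctuations work against this cancellation, and the question is whether it survives at the temperatures of random matrix theory.

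Fix $N\ge2$ and $\bt>0$, both regarded as known, and put $q=\bt(N-1)$. A \emph{weight} is a function $w=e^{-u}\ge0$ on $\mathbb R$ with $0<\int(1+|x|)^qw\,dx<\infty$. The potential $u$ may take the value $+\infty$, and weights which agree almost everywhere are identified. The eigenvalues $x_1<\dots<x_N$ have density proportional to $\Delta^\bt\prod w(x_i)$, where
\begin{equation}\label{vdm}
\Delta(x_1,\dots,x_N)^\bt:=\prod_{i<j}|x_i-x_j|^\bt\le\prod_i(1+|x_i|)^q .
\end{equation}
Define
\begin{align*}
Z_s[w]&=\int_{s<x_1<\dots<x_N}\Delta(x_1,\dots,x_N)^\bt\prod_{i=1}^Nw(x_i)\,dx_i,\\
W_s[w]&=\int_{s<x_2<\dots<x_N}\Delta(s,x_2,\dots,x_N)^\bt\prod_{i=2}^Nw(x_i)\,dx_i .
\end{align*}
When comparing ensembles we fix the additive constant in $u$ by $Z_{-\infty}[w]=1$. Then $Z_s[w]$ is the probability that $(-\infty,s]$ is free of eigenvalues, and $x_1$ has density $p(s)=w(s)W_s[w]$. Let $b\le\infty$ be the right end of the support of $w$. By Eq.~(\ref{vdm}), $W_s[w]$ is finite and continuous in $s$. It is non-increasing, and is positive exactly when $s<b$. For $s<b$ its integrand defines the distribution of $x_2,\dots,x_N$ given $x_1=s$, whose averages we denote by $\langle\cdot\rangle_s$.

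If $\tilde w$ gives the same density $p$, then it has the same $b$, and $\tilde w=e^fw$ with $f(s)=\ln(W_s[w]/W_s[\tilde w])$. Thus $f$ is continuous and
\begin{equation}\label{basic}
f(s)=\mathcal Tf(s):=-\ln\av{\exp\sum_{i=2}^Nf(x_i)}_s,\qquad s<b .
\end{equation}
Conversely, a bounded solution of Eq.~(\ref{basic}) is continuous and gives a normalized weight $e^fw$ with the same $p$. The study of this equation occupies most of the paper.

We say that $u$ has a \emph{family of twins} if there are continuous functions $f_\ep$, $|\ep|<\ep_0$, with $\sup|f_\ep|\le C|\ep|$ and $f_\ep(+\infty)=0$, such that the potentials $u-f_\ep$ define pairwise different ensembles with the same smallest-eigenvalue distribution. Given a continuous periodic $\phi$, we say that $u$ is \emph{of type $\phi$} if $u-v-\phi(v)$ has a finite limit at $+\infty$ for some $v$ which is $C^2$ near $+\infty$ and satisfies
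\begin{equation}\label{reg}
v'>0,\qquad v''/(v')^2\to0\quad(x\to+\infty).
\end{equation}
The Laguerre potential $x-\alpha\ln x$ on $x>0$, with $\alpha>-1$, is of type $0$, as is every confining polynomial. The potentials $x+\phi(x)$ on $x>0$ and $x^2+\phi(x^2)$ on $\mathbb R$ are of type $\phi$.

Our main results are two constructions of twins, of which we know no published examples. Section 2 reduces their existence to the vanishing of a determinant inside the unit disc. In Section 3 we find, for each $\bt\ge4$ and $N\ge3$, a function $\phi$ such that all potentials of type $\phi$ have twins. In Section 4 we show that $\phi=0$ will do, for all $N\ge3$, once $\bt$ exceeds an absolute constant. For comparison, Section 5 proves that no potential of any type $\phi$, and no convex potential, has a twin when $\bt=1$, $\bt=2$ or $N=2$. Section 6 shows that the two smallest eigenvalues always suffice, and Section 7 lists what remains open. The evaluation of certain determinants and the location of certain zeros are left to the appendices.

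\section{The Construction of Twins}

We solve Eq.~(\ref{basic}) near $+\infty$ by the Lyapunov--Perron method for stable manifolds (see \cite{HV} for its use with delay equations). We first check that a small solution near $+\infty$ is all that is needed.

\subsection{The Continuation to the Left}\label{left}

Let $w$ be any weight and fix $s_0<s_1<b$. Restricting the integration to $x_2>s_1$ shows that $W_s[w]\ge c(1+|s|)^q$ for $s\le s_0$. By Eq.~(\ref{vdm}), the conditional density of $x_2,\dots,x_N$ is then at most $C\prod(1+|x_i|)^qw(x_i)$. Also $|\ln\langle e^Y\rangle-\ln\langle e^{Y'}\rangle|\le e^{2N}\langle|Y-Y'|\rangle$ when $|Y|,|Y'|\le N$. Hence there is a finite measure $\nu$ without atoms such that
\begin{equation}\label{volt}
|\mathcal Tf(s)-\mathcal Tg(s)|\le\int_s^b|f-g|\,d\nu
\end{equation}
whenever $s\le s_0$ and $|f|,|g|\le1$ on $(s,b)$.

Suppose that $f$ solves Eq.~(\ref{basic}) on $[s_0,b)$, with $|f|\le\delta\le1$ there. For $s<s_0$ consider the equation $f=\mathcal T(\chi\circ f)$, where $\chi$ is truncation to $[-1,1]$. By Eq.~(\ref{volt}) this is a Lipschitz Volterra equation, so Picard iteration solves it, and Gronwall's inequality gives $|f|\le\delta\,\nu(\mathbb R)e^{\nu(\mathbb R)}$ for $s<s_0$. For small $\delta$ the truncation is therefore inactive, and $f$ extends to a solution on $(-\infty,b)$ bounded by $C\delta$.

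Gronwall's inequality also shows that a continuous solution on $(-\infty,b)$ which vanishes on $[s_0,b)$ vanishes everywhere. Indeed, if it vanishes on $[s,b)$, then $|f|\le1$ a little to the left of $s$, and Eq.~(\ref{volt}) with $g=0$ forces $f=0$ there too.

\subsection{The Scaling Limit of the Conditional Distribution}\label{scal}

Let $u$ be of type $\phi$, and let $T$ be a period of $\phi$. Put $t=e^{-T}$ and $w_0(x)=e^{-Tx-\phi(Tx)}$, and replace $v$ by $v/T$. Then
\[
w_0(x+1)=t\,w_0(x),\qquad w(x)\sim c\,w_0(v(x))\quad(x\to+\infty).
\]
The conditional averages for $w_0$ involve only its right tail, and we denote them by $\langle\cdot\rangle^0_s$.

For $y\ge0$ let $\psi_s(y)=v(s+y/v'(s))-v(s)$. We have $\psi_s'(0)=1$, and Eq.~(\ref{reg}) says that $(1/\psi_s')'\to0$ uniformly as $s\to\infty$. Thus $\psi_s(y)\to y$ and $\psi_s'(y)\to1$ locally uniformly, while for each $\eta>0$ and large $s$ we have $\psi_s(y)\ge\eta^{-1}\ln(1+\eta y)$. In particular $v\to\infty$. If $s_n\to\infty$ and $v(s_n)\to\theta$ modulo $1$, it follows that
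\begin{equation}\label{lim}
\frac{w(s_n+y/v'(s_n))}{w(s_n)}\longrightarrow\frac{w_0(\theta+y)}{w_0(\theta)},
\end{equation}
locally uniformly and, by dominated convergence, in $L^1((0,\infty),(1+y)^qdy)$.

The joint density of the variables $v(x_i)-v(s_n)$ under $\langle\cdot\rangle_{s_n}$ therefore converges pointwise to that of the $x_i-\theta$ under $\langle\cdot\rangle_\theta^0$. By Scheff\'e's lemma it converges in $L^1$. The same applies to $w_0$ itself, and every sequence has a subsequence of this kind. Consequently,
\begin{equation}\label{tv}
\big\|\,\text{law of }(v(x_i))\text{ under }\langle\cdot\rangle_s-\text{law of }(x_i)\text{ under }\langle\cdot\rangle^0_{v(s)}\big\|_{\rm TV}\to0
\end{equation}
as $s\to\infty$.

\subsection{The Linearized Equation}\label{lin}

For $w_0$, the linearization of Eq.~(\ref{basic}) is $f+Kf=0$, where
\[
Kf(s)=\av{\sum_{i=2}^Nf(x_i)}^0_s=\int k(s,x)f(x)\,d\mu(x).
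\]
Here $d\mu=w_0\,dx$ and
\begin{equation}\label{ker}
k(s,x_2)=\frac1{(N-2)!\,W_s}\int\prod_{i=2}^N(x_i-s)_+^\bt\;\Delta(x_2,\dots,x_N)^\bt\prod_{i=3}^Nd\mu(x_i).
\end{equation}
Cut $f$ into the pieces $f_j=f(j+\cdot)$, which we regard as bounded Borel functions on $[0,1)$ with the supremum norm. Since $K$ commutes with integer shifts, $(Kf)_j=\sum_{n\ge0}K_nf_{j+n}$, with $\|K_n\|\le N-1$. The operator $K(\zeta)=\sum_n\zeta^nK_n$ has kernel
\[
\sum_{n\ge0}(t\zeta)^nk(s,x+n)
\]
with respect to $\mu$. This is continuous on $[0,1]^2$ and analytic for $|\zeta|<1/t$, because $k(s,x)\le C(1+x)^q$. Let
\[
d(\zeta)=\det(1+K(\zeta))
\]
be the Fredholm determinant. It is analytic, is real for real $\zeta$, and satisfies $d(0)=1$, since $k(s,x)=0$ for $x\le s$. By Fredholm's theorem, $1+K(\zeta)$ is invertible if $d(\zeta)\ne0$, and has a null vector otherwise. A null vector is the same thing as a non-zero, locally bounded solution of
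\begin{equation}\label{floq}
f+Kf=0,\qquad f(x+1)=\zeta f(x).
\end{equation}

\subsection{The Nonlinear Equation}

Suppose now that $d(\zeta_0)=0$ with $|\zeta_0|<1$. Choose $r\in(|\zeta_0|,1)$ so that $d$ has no zero on $|\zeta|=r$. Near this circle there is a Laurent expansion
\[
(1+K(\zeta))^{-1}=\sum_{n\in\mathbb Z}B_n\zeta^n,\qquad C_0:=\sum_n\|B_n\|r^n<\infty,
\]
and the $B_n$ preserve real functions. For a large integer $J$, let $X$ be the Banach space of real Borel functions on $[J,\infty)$ with norm
\[
\|f\|=\sup_{\tau\ge J}r^{J-\lfloor\tau\rfloor}|f(\tau)| .
\]
Define $(Bh)_j=\sum_nB_nh_{j+n}$, taking $h_j=0$ for $j<J$. Then $\|B\|\le C_0$, and multiplication of the two absolutely convergent series gives $(1+K)B=1$ on $X$. Since $|\zeta_0|<r$, the real or imaginary part of a solution of Eq.~(\ref{floq}) supplies $e\in X$ with $\|e\|=1$ and $(1+K)e=0$.

For $\tau=v(s)\ge J$ put
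\[
\mathcal Rf(\tau)=\ln\av{\exp\sum_{i=2}^Nf(v(x_i))}_s-Kf(\tau),
\]
so that $\mathcal R0=0$. Let $\|f\|,\|g\|\le\delta$, and differentiate $\mathcal R$ along the segment from $g$ to $f$. The derivative at $\tau$ is the difference of two averages of $\sum_i(f-g)(\tau_i)$ over points $\tau_i\ge\tau$. One is taken under the second law in Eq.~(\ref{tv}), and the other under the first law multiplied by a density between $e^{-2N\delta}$ and $e^{2N\delta}$. The sum itself is at most $(N-1)\|f-g\|r^{\lfloor\tau\rfloor-J}$ in modulus. By Eq.~(\ref{tv}) we may therefore fix $J$ large and $\delta$ small so that
\[
\|\mathcal Rf-\mathcal Rg\|\le\frac1{2C_0}\|f-g\| .
\]

For $|\ep|\le\delta/2$, the map $f\mapsto\ep e-B\mathcal Rf$ is then a contraction of the ball of radius $\delta$. Its fixed point $F_\ep$ satisfies $\|F_\ep\|\le2|\ep|$ and $(1+K)F_\ep+\mathcal RF_\ep=0$. In other words, $F_\ep\circ v$ solves Eq.~(\ref{basic}) on $[v^{-1}(J),\infty)$, and it tends to zero at infinity. For small $\ep$, Section \ref{left} extends it to a solution $f_\ep$ on $\mathbb R$ with $\sup|f_\ep|\le C|\ep|$.

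Finally, $\ep e=F_\ep+B\mathcal RF_\ep$, so different values of $\ep$ give different continuous functions on a half-line where $w>0$. The normalized weights $e^{f_\ep}w$ are thus all different, and we have proved the following criterion.

\begin{proposition}\label{crit}
Let $\bt>0$, $N\ge2$, and let $\phi$ be continuous and periodic. If $d$ has a zero in $|\zeta|<1$, then every potential of type $\phi$ has a family of twins.
\end{proposition}

\section{The Modulated Laguerre Potential for $\bt\ge4$}

Since $d(0)=1$, it is enough to find a modulation with $d(-1)<0$. We first allow wells of zero width.

\subsection{The Reduction to Point Masses}

Fix $t\in(0,1)$. For any finite measure $\mu_0\ne0$ on $[0,1]$, put $\mu=\sum_{j\ge0}t^j\mu_0(\cdot-j)$. The definitions of $W_s$, $k$ and $d$ in Section \ref{lin} still make sense for $s\in[0,1]$, the determinant being taken with respect to $\mu_0$.

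The number $d(-1)$ is continuous under weak convergence of $\mu_0$. To see this, note that the integrands of $W_s$ and of Eq.~(\ref{ker}) are continuous and of polynomial growth, the factors $t^j$ control their tails, and $W_s$ is bounded below. The kernel of $K(-1)$ therefore converges uniformly. Each term of the Fredholm series then converges, and Hadamard's inequality dominates the series.

Suppose that $\mu_0$ consists of finitely many atoms in $(0,1)$ and has $d(-1)<0$. Let $\varphi_n$ be $1/n$ plus the $n$th Fej\'er mean of the measure $t^{-x}d\mu_0(x)$ on $\mathbb R/\mathbb Z$. This is a positive trigonometric polynomial, and $t^x\varphi_n(x)dx\to d\mu_0$ weakly on $[0,1]$. For large $n$ the weight $w_0=t^x\varphi_n$ has $d(-1)<0$. It corresponds to the real-analytic modulation $\phi(x)=-\ln\varphi_n(x/T)$, where $T=-\ln t$.

\subsection{The Staggered Charge}

Take $N=3$, $\bt=4$ and a single atom, so that the charges lie on a lattice of unit spacing. The gaps $a=x_2-x_1$ and $c=x_3-x_2$ are positive integers with probability proportional to $(ac(a+c))^4t^{2a+c}$, and
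\[
d(-1)=\big\langle1+(-1)^a+(-1)^{a+c}\big\rangle
\]
is the mean staggered charge. Up to a positive factor it equals
\begin{align*}
S(t)&=\sum_{a,c\ge1}\big(1+(-1)^a+(-1)^{a+c}\big)\Big(\frac{ac(a+c)}2\Big)^4t^{2a+c-3}\\
&=1-81t+1377t^2+2288t^3+102546t^4+\cdots .
\end{align*}
The term $-81t$ is the crystal of the Introduction.

At $t=1/40$ the five terms shown add up to less than $-0.088$. When $2a+c=m+3$ we have $ac\le(m+3)^2/8$ and $a+c\le m+2$, and there are at most $(m+2)/2$ such pairs. The coefficient of $t^m$ is therefore at most
\[
C_m=\frac32(m+2)\Big(\frac{(m+2)(m+3)^2}{16}\Big)^4 .
\]
Now $C_5/40^5<0.064$, and $C_{m+1}/C_m<6$ for $m\ge5$. The remaining terms contribute less than $0.064/0.85<0.076$, so $S(1/40)<0$.

For $\bt=4$, $N\ge4$, and for $\bt>4$, $N\ge3$, a measure $\mu_0$ with $N$ atoms and $d(-1)<0$ is given in Appendix A. Together with Proposition \ref{crit}, these examples give our first main result.

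\begin{theorem}\label{th1}
For every $\bt\ge4$ and $N\ge3$ there is a real-analytic periodic function $\phi$, depending on $\bt$ and $N$, such that every potential of type $\phi$ has a family of twins. This applies to $x+\phi(x)$ on $x>0$ and to $x^2+\phi(x^2)$ on $\mathbb R$.
\end{theorem}

For $\bt=4$ the twins are real-analytic on every open interval where $u$ is. In this case $W_s[\tilde w]$ is a polynomial in $s$ and the moments $M_j(s)=\int_s^\infty x^j\tilde w\,dx$, $0\le j\le q$. The same formula for $w$ shows that $p$ is analytic there, and the $M_j$ solve the analytic differential system $M_j'=-s^jp(s)/W_s[\tilde w]$.

\section{The Laguerre Potential at Low Temperature}

We now take $\phi=0$, so that $w_0=e^{-x}$, and write $n=N-1\ge2$. Under $\langle\cdot\rangle_0^0$ the variables $\xi_i=nx_{i+1}/\bt$, $1\le i\le n$, have density proportional to
\begin{equation}\label{xi}
\Delta(\xi_1,\dots,\xi_n)^\bt\prod_{i=1}^n\xi_i^\bt e^{-\bt\xi_i/n},\qquad0<\xi_1<\dots<\xi_n .
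\end{equation}
By translation invariance, $f(x)=e^{-znx/\bt}$ solves $f+Kf=0$ exactly when
\[
D_{\bt,n}(z):=1+\av{\sum_{i=1}^ne^{-z\xi_i}}=0 .
\]
A zero with $\Re z>0$ thus gives a solution of Eq.~(\ref{floq}) with $|\zeta|<1$. We compute the limits of $D_{\bt,n}$ as $\bt\to\infty$.

\subsection{The Limit at Fixed $N$}

The density (\ref{xi}) is $e^{\bt H}$, where $H$ is strictly concave and tends to $-\infty$ at the boundary and at infinity. By Laplace's method the $\xi_i$ converge in probability to the maximizer $\xi^*$ of $H$. This is the freezing limit studied in \cite{DE}. With $\xi_0^*=0$, the equilibrium conditions read
\begin{equation}\label{equi}
\sum_{0\le j\le n,\ j\ne i}\frac1{\xi_i^*-\xi_j^*}=\frac1n,\qquad1\le i\le n,
\end{equation}
and, locally uniformly in $\Re z>0$,
\begin{equation}\label{Dn}
D_{\bt,n}(z)\to\sum_{i=0}^ne^{-z\xi_i^*}.
\end{equation}

\subsection{The Double Limit}

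Let $\bt$ and $n$ tend to infinity at arbitrary rates. We use the negative power sums $P_m=\sum_i\xi_i^{-m}$, whose connection with Bessel zeros at low temperature is studied in \cite{MS}. Let $F$ be a monomial in $P_1,P_2,\dots$. Integration by parts in (\ref{xi}) along the vector field $(\xi_i^{-m})_i$ gives, for $m\ge0$,
\[
\Big(m+2-\frac{2m}\bt\Big)\langle FP_{m+1}\rangle
=\av{F\Big(\frac2nP_m+\sum_{a=1}^mP_aP_{m+1-a}\Big)}-\frac2\bt\av{\sum_i\xi_i^{-m}\partial_iF},
\]
where $P_0=n$. Give $P_m$ degree $m$. Once $\bt$ exceeds the degree of $FP_{m+1}$, all these averages are finite and there are no boundary terms. The last average is a fixed combination of monomials of that same degree, because $\sum_i\xi_i^{-m}\partial_iP_a=-aP_{a+m+1}$.

Writing one such identity for each monomial of a given degree, we obtain a finite linear system whose source terms have lower degree. At $\bt=\infty$ its matrix is triangular with respect to the number of factors, with non-zero diagonal. Induction on the degree shows that the average of each monomial converges to the corresponding product of the numbers $\sigma_m$ defined by
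\[
\sigma_1=1,\qquad(m+2)\sigma_{m+1}=\sum_{a=1}^m\sigma_a\sigma_{m+1-a}\quad(m\ge1).
\]
This is the recursion for Rayleigh's sums \cite{Ki}. Its solution is $\sigma_m=\sum_i(8/j_i^2)^m$, where $j_1<j_2<\cdots$ are the positive zeros of the Bessel function $J_1$.

Each moment of the finite measure $\langle\sum_i\xi_i^{-1}\delta_{1/\xi_i}\rangle$ therefore converges to that of the compactly supported measure $\sum_i(8/j_i^2)\delta_{8/j_i^2}$, and so the measures converge weakly. The function $y^{-1}e^{-z/y}$ is continuous and bounded on $[0,\infty)$, locally uniformly in $\Re z>0$. Integrating it, we find that
\begin{equation}\label{Dinf}
D_{\bt,n}(z)\to1+\sum_{i\ge1}e^{-zj_i^2/8}
\end{equation}
locally uniformly in the same half-plane.

In Appendix B we show that each of the limits (\ref{Dn}), for $n\ge2$, and (\ref{Dinf}) has a zero with $\Re z>0$. Suppose there were a sequence of pairs $(\bt,n)$, with $\bt\to\infty$ and $n\ge2$, for which $D_{\bt,n}$ had no such zero. Along a subsequence $n$ would be constant or tend to infinity, and in either case Hurwitz's theorem would be contradicted. Proposition \ref{crit} now yields our second main result.

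\begin{theorem}\label{th2}
There is an absolute constant $\bt_0$ such that, for all $\bt\ge\bt_0$ and all $N\ge3$, every potential of type $0$ has a family of twins. This applies to the Laguerre potential for every $\alpha>-1$ and to the Gaussian potential.
\end{theorem}

\subsection{A Comparison With the Continuum Approximation}

For the Laguerre weight with $\alpha=0$ and $s\ge0$, a perturbation $f=\ep e^{-\lambda x}$ changes $\ln Z_s$ to first order by $\ep e^{-\lambda s}\int e^{-\lambda x}\sigma(x)\,dx$, where $\sigma$ is the mean eigenvalue density. With the exact density this integral is $N(N+\lambda)^{-1}D_{\bt,n}(\bt\lambda/n)$, whose zeros produce the twins. The fluid density used in \cite{CM} is instead proportional to $\sqrt{(L-x)/x}$ on an interval $(0,L)$. Since it is decreasing,
\[
\lambda\int_0^Le^{-\lambda x}\sigma\,dx=\int_0^L(1-e^{-\lambda x})\,|\sigma'|\,dx
\]
has positive real part whenever $\Re\lambda>0$. The fluid density thus has no such zeros, although for $\bt\ge\bt_0$ the exact density has them however large $N$ may be.

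\section{The Orthogonal and Unitary Ensembles}

In this section $\bt\in\{1,2\}$ or $N=2$. We show that Eq.~(\ref{basic}) then obeys a maximum principle, which rules out the behaviour found above.

\subsection{The Maximum Principle}

Let $\bt\in\{1,2\}$ and $R_s[w]=Z_s[w]/W_s[w]$. For points $s=y_0<y_1<\dots<y_m$, consider
\[
P(z_0,\dots,z_m)=\sum_{|S|=N}\Delta\big((y_j)_{j\in S}\big)^\bt\prod_{j\in S}z_j .
\]
A polynomial is called stable if it does not vanish when all its variables have positive imaginary part. The generating polynomial of the maximal minors of a matrix is stable if those minors are non-negative \cite[Theorem 1.1]{Pu}, and that of their squared moduli is always stable \cite[Theorem 8.1]{COSW}. Applied to a Vandermonde matrix, these results show that $P$ is stable. A real stable multiaffine polynomial satisfies $\partial_0P\,\partial_jP\ge P\,\partial_0\partial_jP$ at all real points \cite{Br}. Hence $P/\partial_0P$, at $z_0=0$, is non-decreasing in each $z_j>0$.

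Given a weight, let $z_j$ be its mass in the $j$th cell of a fine partition of a long interval beginning at $s$. Passing to the limit shows that $R_s[w]$ is non-decreasing in $w$.

The monotonicity is strict near $s$. Suppose that $w_1\le w_2$ on $(s,\infty)$, that $w_1$ has positive mass there, and that $R_s[w_1]=R_s[w_2]$. With $h=(w_2-w_1)1_{(s,s+\delta)}$, the function $\ln R_s[w_1+\theta h]$ is constant for $0\le\theta\le1$. Its derivative at zero is $\int h(x)(A(x)-k(s,x))\,dx$, where $k$ is the kernel (\ref{ker}) for $w_1$ and
\[
A(x)=\frac1{Z_s[w_1]}\int_{s<x_2<\dots<x_N}\Delta(x,x_2,\dots,x_N)^\bt\prod_{i=2}^Nw_1(x_i)\,dx_i .
\]
As $x\downarrow s$ we have $A(x)\to1/R_s[w_1]>0$ and $k(s,x)\to0$. For small $\delta$ it follows that $w_1=w_2$ almost everywhere on $(s,s+\delta)$.

Now let $w>0$ almost everywhere on $(s,b)$, let $f$ solve Eq.~(\ref{basic}) on $[s,b)$, and suppose that $|f|\le|f(s)|$ there. The weights $w$ and $e^fw$ have the same $Z_s$, so
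\[
R_s[e^fw]=e^{f(s)}R_s[w]=R_s[e^{f(s)}w].
\]
One of $e^fw$ and $e^{f(s)}w$ dominates the other. By strict monotonicity and continuity, $f=f(s)$ on some $[s,s+\delta]$. The argument can be repeated at the right end of any such interval, so $f$ is constant on $[s,b)$. Eq.~(\ref{basic}) shows that the constant is zero.

If instead $N=2$ and $\bt$ is arbitrary, the equation $e^{-f(s)}=\langle e^{f(x_2)}\rangle_s$ forces $f=-f(s)$ on $(s,b)$, and continuity gives the same conclusion. In both cases, for $w>0$ almost everywhere on $(s,b)$,
\begin{equation}\label{mp}
|f|\le|f(s)|\text{ on }[s,b)\quad\Longrightarrow\quad f=0\text{ on }[s,b).
\end{equation}

\subsection{The Behaviour at the Right Endpoint}

Call $w$ \emph{tame} if it is positive almost everywhere on some interval $(s_0,b)$, and every sequence $s_n\uparrow b$ has a subsequence along which, for suitable $c_n,\ell_n>0$,
\[
w_n(y):=c_nw(s_n+\ell_ny)\to w_*(y)\quad\text{in }L^1((0,\infty),(1+y)^qdy),
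\]
where $w_*$ is positive almost everywhere on an interval $(0,b_*)$, $0<b_*\le\infty$, and zero beyond it.

By Eq.~(\ref{lim}), potentials of any type $\phi$ have tame weights. So do convex potentials. If a log-concave $w$ is non-increasing near $b$, scale so that $w_n(0)=\int_0^\infty w_n=1$. Then $w_n\le1$, and $w_n(y)\le2^{-y/2}$ for $y\ge2$, so Helly's theorem provides the limit. Otherwise $b$ is finite, $w$ has a finite positive limit there, and we can take $w_*=1_{(0,1)}$.

Let $w$ be tame, and let $\tilde w=e^fw$ be an arbitrary weight with the same density $p$. We first bound $f$. Since $W_s[\tilde w]$ is non-increasing, $\tilde w(x)\ge p(x)/W_s[\tilde w]$ for $x>s$. Substituting this in the definition of $W_s[\tilde w]$ gives $W_s[\tilde w]^N\ge W_s[p]$, that is,
\[
e^{-Nf(s)}\ge\av{\prod_{i=2}^N\frac{W_{x_i}[w]}{W_s[w]}}_s .
\]
The right side is unchanged by the rescalings above. Along a subsequence with $w_n\to w_*$ it converges to the corresponding quantity for $w_*$ at $0$, which is positive. Hence $f$ is bounded above near $b$, and by Eq.~(\ref{basic}) it is also bounded below there.

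Let $m=\limsup_{s\uparrow b}|f(s)|$, and choose $s_n\uparrow b$ with $|f(s_n)|\to m$ and $w_n\to w_*$. Put $g_n(y)=e^{f(s_n+\ell_ny)}$, with $g_n=1$ beyond the support. Along a further subsequence $g_n$ has a weak-$*$ limit $g_*$ in $L^\infty$, bounded away from zero. Tensor products of bounded weak-$*$ convergent sequences converge weak-$*$, so $W_y[g_nw_n]\to W_y[g_*w_*]$ for each $y\ge0$. For $0\le y<b_*$ we obtain
\[
g_n(y)=\frac{W_y[w_n]}{W_y[g_nw_n]}\longrightarrow\frac{W_y[w_*]}{W_y[g_*w_*]}=:e^{f_*(y)} .
\]
This pointwise limit agrees with $g_*$ almost everywhere on $(0,b_*)$. Thus $f_*$ solves Eq.~(\ref{basic}) for $w_*$ on $[0,b_*)$, and $|f_*|\le m=|f_*(0)|$. By Eq.~(\ref{mp}), $m=0$.

It follows that $|f|$ attains its maximum on $[s_0,b)$, and Eq.~(\ref{mp}) shows that this maximum is zero. By Section \ref{left}, $f$ vanishes everywhere. We conclude as follows.

\begin{theorem}\label{th3}
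Let $\bt\in\{1,2\}$ and $N\ge2$, or let $N=2$ and $\bt>0$. A tame weight is determined, among all normalized weights, by its smallest-eigenvalue distribution. This applies to every potential of type $\phi$, for any continuous periodic $\phi$, and to every convex potential.
\end{theorem}

\section{The Two-Smallest-Eigenvalue Distribution}

We return to arbitrary $\bt$, $N$ and $w$. The joint density of $(x_1,x_2)$ at $x<y$ is $w(x)w(y)V(x,y)$, where
\[
V(x,y)=\int_{y<x_3<\dots<x_N}\Delta(x,y,x_3,\dots,x_N)^\bt\prod_{i=3}^Nw(x_i)\,dx_i .
\]
For $x,x'<y<b$, the ratio $V(x,y)/V(x',y)$ is an average of $\prod_{i=2}^N((x_i-x)/(x_i-x'))^\bt$ over configurations lying between $y$ and $b$. Therefore
\begin{equation}\label{ratio}
\lim_{y\uparrow b}\frac{V(x,y)}{V(x',y)}=\Big(\frac{b-x}{b-x'}\Big)^q,
\end{equation}
the right side being $1$ if $b=\infty$. The limit depends on the weight only through $b$.

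Suppose that $w$ and $\tilde w$ have the same joint density, and hence the same $b$. By Fubini's theorem there are points $y_n\uparrow b$, with $w(y_n)>0$, at which the two densities agree for almost every $x$. Fix $x'<b$ outside the exceptional sets with $w(x')>0$. Dividing the densities at $x$ by those at $x'$ and using Eq.~(\ref{ratio}), we get $\tilde w(x)/\tilde w(x')=w(x)/w(x')$ almost everywhere. The normalization fixes the remaining constant.

\begin{theorem}\label{th4}
For all $\bt>0$ and $N\ge2$, every normalized weight is determined by the joint distribution of its two smallest eigenvalues.
\end{theorem}

\section{Conclusions}

For the class of Laguerre potentials with a continuous periodic modulation, and for every $N\ge3$, the answer to our question depends on the symmetry of the matrices. The smallest eigenvalue determines each such potential in the orthogonal and unitary cases, and fails to determine some of them in the symplectic case. At sufficiently low temperature no modulation is needed. Observing the second eigenvalue jointly with the first removes the ambiguity. By reflection, the same statements hold for the largest eigenvalues.

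Some questions are left open. The constant $\bt_0$ of Theorem \ref{th2} comes from a compactness argument, and we have not decided whether the unmodulated Laguerre potential has twins at $\bt=4$. Nor have we found the least $\bt$ at which a tame weight can have a twin. The inequalities used for Theorem \ref{th1} are strict, so for each $N\ge3$ they persist slightly below $\bt=4$. In the other direction, the proof of Theorem \ref{th3} applies to any $\bt$ for which $R_s[w]$ is non-decreasing in $w$.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}.}

\section{Evaluation of the Determinants}

Take $\mu_0=\sum_{a=1}^Nm_a\delta_{1/2+\gamma a}$, with $m_a>0$ and $0<\gamma<1/(2N)$. Then $\mu$ consists of clusters of $N$ atoms, the $j$th cluster carrying the factor $t^j$, and
\[
d(\zeta)=\det\Big(\delta_{ia}+\sum_{j\ge0}\zeta^j\pi^{(j)}_{ia}\Big)_{i,a=1}^N .
\]
Here $\pi_{ia}^{(j)}$ is the probability that atom $a$ of cluster $j$ holds one of $x_2,\dots,x_N$, given that $x_1$ is at atom $i$ of cluster $0$.

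No atom can hold two charges. As $t\to0$, atoms $i+1,\dots,N$ of cluster $0$ are therefore filled, and the other $i-1$ charges go to cluster $1$. If we then let $\gamma\to0$, all distances between these two clusters tend to $1$. The $i-1$ charges occupy a set $S\subset\{1,\dots,N\}$ with probability proportional to $\Delta(S)^\bt\prod_{a\in S}m_a$. Let $\rho_{i-1}(a)$ be the probability that $a\in S$, with $\rho_0=0$. We have shown that
\[
\lim_{\gamma\to0}\lim_{t\to0}d(-1)=G(m_1,\dots,m_N):=\det\big(1_{a\ge i}-\rho_{i-1}(a)\big)_{i,a=1}^N .
\]
It suffices to find masses with $G<0$, and then to choose first $\gamma$ and then $t$ small. The first row of the matrix is $(1,\dots,1)$, so taking differences of consecutive columns reduces its order by one.

For $N=3$ and $\bt>4$, take the masses $(1,\kappa,1)$ with $\kappa=2^{\bt/2}>4$. Then
\[
\rho_1=\frac{(1,\kappa,1)}{\kappa+2},\qquad\rho_2=\frac{(\kappa+1,2,\kappa+1)}{\kappa+2},
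\]
and
\[
G=\frac1{(\kappa+2)^2}\det\begin{pmatrix}3&\kappa-1\\ \kappa-1&3\end{pmatrix}=\frac{4-\kappa}{\kappa+2}<0 .
\]

For $N=4$ and $\bt=4$, take the masses $(1,4,1,\eta)$. Enumeration of the subsets gives
\begin{gather*}
\rho_1=\frac{(1,4,1,\eta)}{6+\eta},\qquad
\rho_2=\frac{(20+81\eta,\ 8+64\eta,\ 20+\eta,\ 146\eta)}{24+146\eta},\\
1-\rho_3=\frac{(4\eta,\ 81\eta,\ 324\eta,\ 4)}{4+409\eta}.
\end{gather*}
The product of $G$ and the three denominators is
\[
\det\begin{pmatrix}3+\eta&3&1-\eta\\12+17\eta&12+209\eta&20-145\eta\\77\eta&243\eta&8+85\eta\end{pmatrix}
=-3264\eta+105048\eta^2+64962\eta^3,
\]
which is negative at $\eta=1/100$.

To pass from $N$ to $N+1$, append a mass $m_{N+1}$ and let it tend to zero. Each of the first $N$ rows tends to the old row followed by a $1$, and the last row tends to $(-1,\dots,-1,1)$. Adding the first row to the last gives $(0,\dots,0,2)$, so
\[
G(m_1,\dots,m_{N+1})\to2\,G(m_1,\dots,m_N).
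\]
By induction, masses with $G<0$ exist for $\bt>4$, $N\ge3$, and for $\bt=4$, $N\ge4$.

\section{Zeros of the Exponential Sums}

We treat Eq.~(\ref{Dn}) by an argument of Hermite--Biehler type \cite{Le}. Suppose that $D(z)=\sum_{i=0}^ne^{-z\xi_i^*}$ has no zero with $\Re z>0$, and put
\[
\Theta(z)=\frac{e^{-z\xi_n^*}D(-z)}{D(z)} .
\]
This has modulus $1$ on the imaginary axis, where any singularities are therefore removable, and it tends to $1$ uniformly as $\Re z\to\infty$. The zeros $z_k$ of $D$ lie in a vertical strip and satisfy $\sum|z_k|^{-2}<\infty$, so $\sum|\Re(1/z_k)|<\infty$. Hadamard's factorization gives, for some real $c$ and all $\Re z>0$,
\[
|\Theta(z)|=e^{c\Re z}\prod_k\frac{|z_k+\bar z|}{|z_k-z|}\le e^{c\Re z},
\]
because $\Re z_k\le0$. Thus $\Theta$ is bounded in the right half-plane, and $|\Theta|\le1$ there by the Phragm\'en--Lindel\"of principle.

If the sets $\{\xi_i^*\}$ and $\{\xi_n^*-\xi_i^*\}$ were different, we would have $\Theta=1\pm e^{-az}(1+o(1))$ as $\Re z\to\infty$, uniformly in $\operatorname{Im}z$, for some $a>0$. This exceeds $1$ in modulus for suitable $z$. Hence the configuration is symmetric about its midpoint. The left sides of Eq.~(\ref{equi}) for $i=1$ and $i=n-1$ are then negatives of each other. Both equal $1/n$ when $n\ge2$, which is a contradiction.

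For Eq.~(\ref{Dinf}) we rescale $z$ and consider $D(z)=1+\sum_{i\ge1}e^{-r_iz}$, where $r_i=(j_i/j_1)^2$. At $z_0=0.35+3\mathrm i$ the first four terms are given in the Table, each to within $0.001$.

\begin{center}
\begin{tabular}{|c|r|r|r|}\hline
$i$&$j_i$&$r_i$&$e^{-r_iz_0}$\\ \hline
1&3.831706&1&$-0.698-0.099\,\mathrm i$\\
2&7.015587&3.35231&$-0.250+0.183\,\mathrm i$\\
3&10.173468&7.04943&$-0.056-0.063\,\mathrm i$\\
4&13.323692&12.09107&$0.002+0.014\,\mathrm i$\\ \hline
\end{tabular}

\smallskip
Table: the leading terms of the Bessel sum.
\end{center}

Since $j_i>i\pi$, we have $r_i>2i^2/3$. The terms with $i\ge5$ therefore contribute less than $0.004$ to $|D(z_0)|$ and less than $0.06$ to $|D'(z_0)|$. It follows that
\[
|D(z_0)|<0.05,\qquad\Re D'(z_0)>1.8 .
\]
On $\Re z>0.15$ we also have $|D|\le1+\sum_{i\ge1}e^{-i^2/10}<4$. If $D$ had no zero in this half-plane, $h=\ln(4/|D|)$ would be positive and harmonic there. Harnack's inequality would give $|\nabla h(z_0)|\le h(z_0)/0.2$, that is,
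\[
|D'(z_0)|\le5\,|D(z_0)|\ln\frac4{|D(z_0)|}<1.1 .
\]
This contradicts the bound on $\Re D'(z_0)$, so $D$ has a zero with positive real part.

\end{document}
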